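# One Budget for Every Context: Collusion-Proof Contextual Differential Privacy for Join Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual differential privacy calibrates noise to the data that a querier is not authorized to see. It addresses one querier at a time, and protecting against $k$ colluding queriers by composition multiplies the noise by a power of $k$. We remove this dependence for join counts with a fixed number of atoms. We assume a finite public universe of $u$ tuples, insertion/deletion neighbors, and $\delta>0$.

One mechanism answers a given count in all contexts, and is $(\varepsilon,\delta)$-contextually private for every coalition. For every row-level policy and every database, its confidence interval is within a factor $\mathrm{poly}(1/\varepsilon,\log(u/\delta))$ of the narrowest one that any mechanism could give that querier alone. A polylogarithmic factor is necessary. Policies that hide individual cells can force a polynomial factor.

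Our main tool extends private relative-error query answering from linear queries to joins.

## 1 Introduction

A hospital reports how many patients received a drug after a given diagnosis. Residents, researchers and auditors all request this count, and each may already see a different part of the database.

Sadia, Chen and Roy Chowdhury [1] introduced *contextual differential privacy* (CDP) for this situation. A contextual integrity policy determines what each querier may see, and noise protects only the remainder. The same count therefore gets a different amount of noise in each context.

Queriers can share their answers, so the custodian needs a guarantee for every group of them. Composition provides one, by leaving each of $k$ queriers a budget of about $\varepsilon/\sqrt{k}$. In a large organization, this can cost more accuracy than the policy saved.

Reusing noise does not solve the problem. The right noise scale for a join depends on private data, so $k$ contexts expose $k$ different statistics through their scales alone.

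**One private synopsis for all policies.** We show that all these scales can be derived from a single synopsis that satisfies ordinary differential privacy (DP) and does not depend on the policy. It estimates, for every small set of possible tuples, how many join results that set would complete. These are polynomially many nonlinear statistics, and one tuple can affect very many of them. Releasing them with only polylogarithmic loss is our main technical step.

**Our contributions.** All bounds are for a fixed number $m$ of join atoms, a finite tuple universe, and $\delta>0$.

- **Collusion at polylogarithmic cost.** Under insertion/deletion neighbors, one budget covers any number of queriers asking the same count. Each row-level context gets an interval that is instance-optimal up to $\mathrm{poly}(1/\varepsilon,\log(u/\delta))$ (Theorem 2).
- **Relative error for many joins.** Under ordinary DP, $K$ adaptively chosen join counts can be answered with relative error $\zeta$. Each answer may ignore $\mathrm{poly}(1/\varepsilon,1/\zeta,\log(Ku/\delta))$ tuples (Theorem 1 and Corollary 1). This lets queriers also ask different questions from a public workload (Theorem 3).
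- **Limits.** A factor $\Omega(\log^{m-1}u)$ is necessary when $\delta\le1/u$. With hidden cells and change neighbors, the factor can be $\Omega(k^{1/4}/\log(1/\delta))$ (Theorem 4).

These are feasibility results. The exponents grow quickly with $m$, and the running time is polynomial in $u$.

## 2 Background

**Contextual DP.** Let $X$ be a public set of $u\ge2$ possible tuples, over all relations. A database is any $D\subseteq X$. Two databases are neighbors if they differ in one tuple. We call a set of tuples *present* if it is contained in $D$.

A context $c$ has an authorized view $\mathcal A_c(D)$. Write $D\sim_cD'$ if $D,D'$ are neighbors with equal views. Following [1], a mechanism $\mathcal M$ is $(\varepsilon,\delta)$-CDP for $c$ if, for all $D\sim_cD'$ and all events $O$,
$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta. \tag{1}$$
Throughout, $0<\varepsilon\le1$ and $0<\delta<1$.

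**Join counts as polynomials.** A *polynomial* of degree at most $m$ is an expression $f=\sum_e w_ex_e$, over sets $e\subseteq X$ with $|e|\le m$, in which **all $w_e\ge0$**. Its value and derivatives are
$$f(D)=\sum_{e\subseteq D}w_e,\qquad \partial_Af=\sum_{e\supseteq A}w_e\,x_{e\setminus A}.$$
We write $\partial_t$ for $\partial_{\{t\}}$. The notation $f\le f'$ compares coefficients.

A *join count* $q$ with $m$ atoms counts the $m$-tuples of rows of $D$ that satisfy a public condition. Cyclic joins, self-joins and arbitrary selections are allowed, but `COUNT DISTINCT` is not. Such a count is a polynomial of degree at most $m$, with integer coefficients and $q(X)\le u^m$. Its derivatives play the role of the boundary multiplicities in residual sensitivity [3].

**Key properties.** The following are immediate from the definitions.

- **(P1)** If $D\triangle D'=\{t\}$, then $|f(D)-f(D')|=\partial_tf(D)$.
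- **(P2)** $f(D)\le f(D\setminus Z)+\sum_{z\in Z\cap D}\partial_zf(D)$.
- **(P3)** If $z\in D$, then $\partial_{A\cup\{z\}}f(D)\le\partial_Af(D)$.

## 3 Problem Statement

The noise scale is data-dependent, so an answer should come with an error bar. We therefore give each context $c$ an interval $I_c$.

**Definition 1.** A mechanism with output $(I_c)_c$ is *honest* if $\Pr[q(D)\in I_c]\ge1-\delta$ for all $D$ and $c$. It is *$(\varepsilon,\delta)$-collusion-proof* if, for every set $S$ of contexts, $(I_c)_{c\in S}$ satisfies (1) whenever $D\sim_cD'$ for all $c\in S$.

In other words, every coalition gets CDP with respect to its pooled view.

**Row-level policies.** The *hidden set* of $c$ consists of the tuples whose presence the view does not determine:
$$H_c(D)=\bigcup\{D\triangle D':\mathcal A_c(D')=\mathcal A_c(D)\}.$$
Both $H_c(D)$ and $D\setminus H_c(D)$ are functions of $\mathcal A_c(D)$. We call $c$ *row-level* if editing hidden tuples never changes the view:
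$$D\triangle D'\subseteq H_c(D)\ \Longrightarrow\ \mathcal A_c(D')=\mathcal A_c(D).$$

Public tables and arbitrary selection views are row-level. So are policies in which visibility depends on other visible rows. For example, a resident may see her own patient assignments and all visits of those patients.

**The single-querier benchmark.** Define
$$\mu_c(D)=\max_{\emptyset\ne A\subseteq H_c(D)}\partial_Aq(D),$$
where an empty maximum is $0$. This quantity limits every mechanism, even one that serves only $c$.

**Proposition 1.** *Let $c$ be row-level. On every database $D$, every honest $(\varepsilon,\delta)$-CDP mechanism for $c$ returns an interval of width at least $2^{-m}\mu_c(D)$, with probability at least $1-3e^m\delta$.*

All proofs are in Appendix A. Our problem is the following.

> *Can all contexts approach their own benchmarks at once, under a single privacy budget?*

## 4 Mechanism Description

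**Strawman Solution 1.** Estimate each $\mu_c(D)$ with a separate private test. A tuple hidden from everyone can affect all $k$ tests, so we pay for composition again.

**Strawman Solution 2.** Run private multiplicative weights [5] on the set of join results. One tuple can occur in very many results, so we must stop using it after it has influenced too many updates. But its influence depends on which other tuples are present. The bookkeeping is therefore private as well.

We repair the second approach by induction on the degree. The accumulated influence of a tuple is a polynomial of *lower* degree, so a lower-degree copy of our protocol can do the bookkeeping publicly.

### 4.1 Answering Many Join Counts

An answer $a$ to a polynomial $f$ is *$(\zeta,L)$-valid* if, for some $Z$ with $|Z|\le L$,
$$\min\{f(D\setminus Z),1\}-\zeta\ \le\ a\ \le\ \min\{f(D),1\}. \tag{2}$$
The set $Z$ may depend on the query.

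A *coin protocol* accesses $D$ only by flipping coins whose biases depend on $D$ and on the public history. It publishes every outcome. Its *loss* against a neighbor $D'$ is the sum, over its coins, of $\ln(\Pr_D[\text{outcome}]/\Pr_{D'}[\text{outcome}])$.

**Theorem 1 (Counting protocol).** *For every $m\ge0$ there are constants $c_m,\lambda_m$ with the following property. For every $\lambda\ge\max\{\lambda_m,\ln u\}$, there is a coin protocol that answers $K\le e^\lambda$ polynomials of degree at most $m$ online. Fix any neighbors $D,D'$ and any adaptive randomized questioner, even one that knows $D$. With probability at least $1-e^{-\lambda}$ in the run on $D$:*

1. *every answer is $(1/\lambda,\lambda^{c_m})$-valid, and*
2. *the loss against $D'$ is at most $1/\lambda$.*

*For fixed $m$, the protocol uses $\mathrm{poly}(K,u,\lambda)$ operations on real numbers.*

If the queries depend on $D$ only through the transcript, the loss is the transcript's log-likelihood ratio. The transcript is then $(1/\lambda,e^{-\lambda})$-DP.

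For $m=0$, the protocol answers exactly and $c_0=0$. For $m\ge1$, it runs one *inner* protocol of degree $m-1$ with parameter $\lambda'=\lambda^{10}$. Set
$$L'=(\lambda')^{c_{m-1}},\quad \kappa=\lambda'L',\quad \Lambda=\kappa^m,\quad T_j=\Lambda\kappa^{m+1-j},\quad J=\lambda^6,$$
$$b=\kappa^2T_1,\quad B=\lambda^3b,\quad \eta=\frac1{\kappa T_1},\quad R=\lceil\log_2u\rceil,\quad \nu_0=u^{-m}.$$
Write $\mathsf{ask}(h)$ for the inner answer to $h$. We say $h$ is *$\theta$-large* if $\mathsf{ask}(h/\theta)\ge1/2$. The protocol treats each query $f$ in three steps.

#### 4.1.1 Smoothing

Let $w_0$ be the constant term of $Bf$. Let $g$ be the rest of $Bf$, with every degree-$m$ coefficient above $1$ lowered to $1$.

Visit each set $C$ with $1\le|C|<m$ in turn. If $\partial_Cg$ is $\kappa^{m-|C|}$-large, *mark* $C$ and delete from $g$ all monomials containing $C$.

If $\sum_{C\text{ marked}}x_C$ is $2B$-large, answer $1$. Otherwise, send $g$ to the cascade.

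#### 4.1.2 The Cascade

The cascade has $R$ levels, each of which keeps its state between queries. Every term $w\,x_e$ entering a level carries a nonempty *gate* $A\subseteq e$. At level 1, the gate is the singleton containing the first tuple of $e$.

Grouping terms by gate gives $g=\sum_Ax_Ag^A$, where $g^A\le\partial_Ag$. A level keeps a public weight $\nu(A)$ for every $A$ with $1\le|A|\le m$, initially $\nu_0$. It predicts $g$ by
$$\hat g=\sum_A\nu(A)\,g^A,$$
which has degree at most $m-1$.

For nonempty $C$, form $g/C$ by keeping the terms with $C\subseteq e\setminus A$ and deleting $C$ from each. Gates are unchanged. Then $\widehat{g/C}=\partial_C\hat g$ and $g/C\le\partial_Cg$.

A level also keeps two *ledgers* $P$ and $N$, which are gated polynomials, and a family of *retired* sets. All three start empty. Let $U=P+N$ and $\varphi(y)=1/(1+e^{-y})$.

> **Alg. 1: One level, on input $g$**
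>
> 1. Remove each term of $g$ that contains a retired set. Forward it to the next level, with that set as its gate.
> 2. For each $C$ with $1\le|C|<m$: if $\partial_C\hat g$ is $T_{|C|}$-large, call $\mathsf{Update}(-,g/C)$ and go to 1.
> 3. Set $a=B\cdot\mathsf{ask}(\hat g/B)$.
> 4. Flip a coin with heads probability $\varphi(\eta(a-g(D)-2b))$. On heads, call $\mathsf{Update}(-,g)$ and go to 1.
> 5. If $a\le B-b$, flip a coin with heads probability $\varphi(\eta(g(D)-a-2b))$. On heads, call $\mathsf{Update}(+,g)$ and go to 1.
> 6. Return $a$. The forwarded terms form the next level's input.

> **Alg. 2: $\mathsf{Update}(\pm,h)$**
>
> Add $h$ to $P$ if the sign is $+$, and to $N$ otherwise. Then, for each $A$ with $1\le j=|A|\le m$:
>
> 1. Set $\nu(A)=\nu_0\exp\!\big(J\cdot\mathsf{ask}(P^A/(JT_j))-J\cdot\mathsf{ask}(N^A/(JT_j))\big)$.
> 2. Retire $A$ permanently if $\partial_AU$ is $JT_j$-large.

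If a level reaches $V=2\lambda^5uT_1$ updates, the protocol aborts and answers $0$ from then on.

#### 4.1.3 The Answer

Terms forwarded by level $R$ are dropped. If the levels return $a_1,\dots,a_R$, the answer is
$$\min\Big\{1,\ \frac1B\Big(w_0+\sum_{r=1}^R(a_r-3b)\Big)\Big\}.$$

Running the protocol at all dyadic scales turns (2) into a relative guarantee.

**Corollary 1 (Relative error).** *Let $L=\lambda^{c_m}$. Let $f$ have degree at most $m$, integer coefficients, and $f(X)\le u^m$. From $O(m\log u)$ valid answers one obtains an integer estimate $\tilde f\ge0$ such that*
$$(1-2/\lambda)\,f(D\setminus Z)\le\tilde f\le f(D)\qquad\text{for some }|Z|\le L.$$

### 4.2 One Release for All Contexts

Choose $\lambda=C_m(1/\varepsilon+\ln(u/\delta))$ for a large constant $C_m$, and let $L=\lambda^{c_m}$.

**(1) Build the synopsis.** For every $A$ with $1\le|A|\le m$, publish an estimate $s(A)$ of $\partial_Aq$ using Corollary 1.

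**(2) Draw shared noise.** For each integer $i\ge0$, draw one secret $\xi_i\sim\mathrm{Lap}(4\cdot2^i/\varepsilon)$, independently.

**(3) Answer a context.** With $H=H_c(D)$, compute
$$4L^{m-1}\max\{s(A):A\subseteq D\cup H,\ A\cap H\ne\emptyset\}.$$
If this is $0$, set $\sigma_c=0$ and return $\{q(D)\}$. Otherwise, round it up to a power of two $\sigma_c=2^i$, and return the interval
$$I_c=q(D)+\xi_i\pm4\lambda\sigma_c/\varepsilon.$$

A querier can compute $\sigma_c$ from the synopsis and her own view, so the scale reveals nothing further.

**Theorem 2 (Main theorem).** *For every join count with $m$ atoms and every family of contexts, this mechanism is honest and $(\varepsilon,\delta)$-collusion-proof. On every database $D$, with probability at least $1-\delta$, all contexts simultaneously satisfy*
$$|I_c|\le\alpha\,\mu_c(D),\qquad \alpha=\big(1/\varepsilon+\ln(u/\delta)\big)^{O_m(1)}.$$
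*For fixed $m$, each answer takes $\mathrm{poly}(u,\lambda)$ real operations, given $H_c(D)$.*

Together with Proposition 1, this answers the question of Section 3. With probability $1-O_m(\delta)$, a row-level context receives an interval at most $2^m\alpha$ times as wide as that of any honest CDP mechanism serving it alone. Both are evaluated on the same database.

### 4.3 Different Queries in Different Contexts

Many different counts cannot all have polylogarithmic additive error, because of reconstruction attacks [19]. A small relative error is enough to avoid this obstacle.

**Theorem 3.** *Fix a public workload of $K$ join counts with at most $m$ atoms each, and let $0<\zeta\le1$. There is an $(\varepsilon,\delta)$-DP synopsis from which every context, using only its own view, computes an interval for each count. With probability at least $1-\delta$, for every count $q$ and every context $c$, the interval contains $q(D)$ and has width at most*
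$$\zeta\,q(D)+\big(1/\varepsilon+1/\zeta+\ln(Ku/\delta)\big)^{O_m(1)}\mu_c(D),$$
*where $\mu_c$ is the benchmark for $q$.*

This release is collusion-proof by post-processing.

## 5 Limits

We consider two questions. Can the factor $\alpha$ be constant? Can the optimality guarantee cover policies that reveal a row but hide one of its cells, which [1] also considers? Both answers are negative.

**Theorem 4.**

*(a) For every $m\ge2$ and infinitely many $u$, there are an $m$-atom join count and $O(\log u)$ row-level contexts with the following property. Let $\delta\le1/u$. If an honest $(1,\delta)$-collusion-proof mechanism satisfies $\Pr[|I_c|\le\alpha\mu_c(D)]\ge1-\delta$ for all $c,D$, then $\alpha=\Omega_m(\log^{m-1}u)$.*

*(b) Let neighbors also include the change of one cell. For infinitely many $k$, there are a three-atom join count over $\mathrm{poly}(k)$ tuples, $k$ contexts, and a set $\mathcal E$ of pairs $(D,c)$ such that the following hold for $\delta\le1/(100k)$.*

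- *Each context alone has an honest $(1,\delta)$-CDP mechanism with width at most $4\ln(1/\delta)$, with probability at least $1-\delta$, on each of its pairs in $\mathcal E$.*
- *No honest $(1,\delta)$-collusion-proof mechanism has width below $k^{1/4}/100$, with probability at least $1-\delta$, on each pair in $\mathcal E$.*

The cause in (b) is cancellation. Changing a cell moves the count by a *difference* of two multiplicities, and relative estimates do not control a difference.

## 6 Related Work

**Policy-aware DP.** CDP is due to [1], whose contextual residual sensitivity builds on [2, 3]. Blowfish [15], DP4SQL [16] and Semi-DP [17] also adapt neighbors to public information. These works calibrate noise for one policy at a time. Dong and Yi [4] prove neighborhood optimality for a single join count under ordinary DP. Proposition 1 uses the standard two-point argument for private confidence intervals; see [21].

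**Multiple analysts.** Gradual release [12], DProvDB [13] and multi-tier release [14] correlate noise to resist collusion. Their analysts have different public budgets and a common neighbor relation. Our shared noise follows this idea. The additional difficulty here is that neighbor relations differ and the right scales are private.

**Many queries.** The closest result to Theorem 1 is PREM [6], which achieves relative error with polylogarithmic additive error for *linear* queries. For joins, the error in [7] grows with the square root of the total join size. The shifted inverse mechanism [8] gives a deletion guarantee like that of Corollary 1 for one monotone query. Composing it over $K$ queries makes the number of deletions grow like $\sqrt K$. We know of no earlier polylogarithmic bound for joins.

**Techniques.** Our updates follow private multiplicative weights [5]. Retiring overused records comes from [9], and our coin analysis is a form of target charging [10]. Smoothing resembles sunflower plucking [11]. The lower bounds use packing [18] and Hadamard reconstruction [19, 20]. The new ingredients are the recursive public bookkeeping, the reuse of retired sets as gates, and the policy-independent synopsis.

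## 7 Conclusion

For join counts and row-level policies, the accuracy of contextual DP survives arbitrary collusion, up to a factor that does not depend on the number of queriers. Our exponent $c_m=m^{O(m)}$ is far from the lower bound of $m-1$. Closing that gap remains open. So do pure DP, optimality under integrity constraints, and running time independent of $u$.

## Ethical Considerations

This work uses no personal data. The guarantee is relative to a coalition's pooled views, and does not prevent members from sharing data that they are authorized to see.

## A Proofs

### A.1 Theorem 1

We use induction on $m$, taking $\lambda$ sufficiently large in terms of $m$. All polynomials, weights and retired sets are functions of the queries and published outcomes. The construction is therefore a coin protocol.

Each pass through Alg. 1 either returns or updates, so there are $O(R(K+V))$ passes. Each pass, and each smoothing step, uses $O(u^m)$ inner queries and at most two outer coins. Both totals are $\mathrm{poly}(K,u,\lambda)$ and at most $e^{\lambda^2}$. This gives the running time and lets us apply the inductive hypothesis. The outer protocol, together with its questioner, acts as a randomized questioner for the inner one.

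An outer coin with heads probability $\varphi(\eta y)$ *errs* if it shows heads when $y<-b$, or tails when $y>b$. This has probability at most $e^{-\eta b}=e^{-\kappa}$. Call a run *good* if all inner answers are valid and no outer coin errs. **Lemmas 1–5 concern a good run.**

By (2) and (P2), inner answers have three properties.

- **(T1)** If $h$ is $\theta$-large, then $h(D)\ge\theta/2$.
- **(T2)** If $h'$ was found not $\theta$-large and $h\le h'$, then $h(D)\le\frac34\theta+L'\max_z\partial_zh(D)$.
- **(T3)** $0\le\min\{h(D),1\}-\mathsf{ask}(h)\le1/\lambda'+L'\max_z\partial_zh(D)$.

We repeatedly use that $\partial_z\partial_Ah$ equals $\partial_{A\cup\{z\}}h$ for $z\notin A$, and is zero otherwise.

**Lemma 1 (Smoothness).** *Every input to a level, and every argument of $\mathsf{Update}$, is a polynomial $h$ with $\partial_Ah(D)\le\Lambda$ for all nonempty $A$.*

*Proof.* We show that the smoothed $g$ satisfies $\partial_Cg(D)\le\kappa^{m-|C|}$, by downward induction on $|C|\ge1$. For $|C|=m$ this is the coefficient cap. For marked $C$ the derivative is zero. For unmarked $C$, recall that $g$ only shrinks after $C$ is tested. So (T2) gives
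$$\partial_Cg(D)\le\tfrac34\kappa^{m-|C|}+L'\kappa^{m-|C|-1}\le\kappa^{m-|C|}.$$
Each $h$ in the lemma is at most $g$ or at most some $\partial_Cg$. ∎

Define the *ideal weights* of a level by
$$\nu^*(A)=\nu_0\exp\big((P^A(D)-N^A(D))/T_{|A|}\big).$$

**Lemma 2 (Bookkeeping).** *At every level, initially and after each update, every $A$ with $1\le|A|\le m$ satisfies*
$$\partial_AU(D)\le JT_{|A|}\qquad\text{and}\qquad|\ln(\nu(A)/\nu^*(A))|\le2\lambda^{-4}.$$
*This holds whether or not $A$ is present.*

*Proof.* For the first claim, use downward induction on $j=|A|$. Consider the last update that has a monomial containing $A$. If there is none, the derivative is zero.

Let $U'$ be the total ledger just before that update. By step 1 of Alg. 1, $A$ was not then retired. So either $U'=0$, or $\partial_AU'$ was found not $JT_j$-large. By (T2), the inductive hypothesis and Lemma 1,
$$\partial_AU(D)\le\tfrac34JT_j+L'JT_{j+1}+\Lambda\le JT_j.$$
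The middle term is absent when $j=m$.

For the second claim, note that $P^A\le\partial_AU$. Hence $P^A/(JT_j)$ has value at most $1$ at $D$, and its first derivatives there are at most $1/\kappa$. By (T3), its answer underestimates it by at most $2/\lambda'$. The same holds for $N^A$. The exponent in $\nu(A)$ is therefore off by at most $2J/\lambda'=2\lambda^{-4}$. ∎

**Lemma 3 (Updates correct real errors).** *Let $\gamma=1/(5\lambda^3)$. Every call $\mathsf{Update}(s,h)$, with $s=\pm1$ and $\hat h$ taken before the call, satisfies*
$$s\,(h(D)-\hat h(D))\ge\gamma\,(h(D)+\hat h(D))\qquad\text{and}\qquad h(D)+\hat h(D)\ge1.$$
*When a level returns $a$, its current $g$ satisfies $|a-\min\{g(D),B\}|\le3b$.*

*Proof.* For an update in step 2, (T1) gives $\hat h(D)\ge T_{|C|}/2\ge2\Lambda$. Meanwhile $h(D)\le\partial_Cg(D)\le\Lambda$. Both inequalities follow.

Suppose step 3 is reached. Downward induction with (T2) gives $\partial_C\hat g(D)\le T_{|C|}$ for all $1\le|C|\le m$. By (T3),
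$$0\le\min\{\hat g(D),B\}-a\le B/\lambda'+L'T_1\le b/2.$$

- Heads in step 4 implies $g(D)\le a-b$. So $g(D)\le B$ and $\hat g(D)-g(D)\ge b$.
- Heads in step 5 implies $g(D)\ge a+b$. Since $a\le B-b$, we also have $\hat g(D)\le a+b/2\le B$.

In both cases the difference has the required sign and is at least $b/2$, and the smaller value is at most $B$. The ratio of difference to sum is thus at least $(b/2)/(2B+b/2)\ge\gamma$.

On return, $g(D)\ge a-3b$ and $a\le B$. In addition, either $a>B-b$ or $g(D)\le a+3b$. This proves the last claim. ∎

Let $W_1=uT_1$. Let $W_{r+1}$ be the sum of $T_{|A|}$ over the present sets $A$ that level $r$ ever retires. Then the sum of $T_{|A|}$ over the present gates used at level $r$ is at most $W_r$.

**Lemma 4 (Contraction).** *$W_{r+1}\le(T_1+W_r)/2$. Consequently the protocol does not abort, and level $R$ retires at most $2T_1$ present sets.*

*Proof.* For level $r$, consider the potential
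$$\Phi=\sum_AT_{|A|}\,\nu^*(A)-P(D)+N(D).$$
There are at most $u^m$ sets $A$, so initially $\Phi\le T_1$.

The quantity $P(D)-N(D)$ is the sum of $T_{|A|}\ln(\nu^*(A)/\nu_0)$ over the present gates used at this level. Since $x\ge\ln x$, at all times
$$\Phi\ge-W_r\ln(1/\nu_0)\ge-m\lambda W_r.$$

A call $\mathsf{Update}(s,h)$ multiplies $\nu^*(A)$ by $e^{sy_A}$, where $y_A=h^A(D)/T_{|A|}$. Lemma 1 gives $y_A\le1/\kappa$. Let $h^*=\sum_A\nu^*(A)h^A(D)$, taken before the call. Using $e^{sy}\le1+sy+y^2$ and Lemmas 2 and 3, the change in $\Phi$ is at most
$$s(h^*-h(D))+\frac{h^*}{\kappa}\ \le\ s(\hat h(D)-h(D))+\frac{4\hat h(D)}{\lambda^4}\ \le\ -\frac\gamma2\big(h(D)+\hat h(D)\big).$$
Summing over the level's updates gives
$$\sum_h\big(h(D)+\hat h(D)\big)\le10\lambda^3(T_1+m\lambda W_r)\le\lambda^5(T_1+W_r). \tag{3}$$
The right side bounds both the final $U(D)$ and the number of updates.

By (T1), each retired set has $\partial_AU(D)\ge JT_{|A|}/2$. A present monomial has at most $2^m$ subsets, so $\sum_{A\subseteq D}\partial_AU(D)\le2^mU(D)$. Hence
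$$W_{r+1}\le\frac{2^{m+1}}{J}\,\lambda^5(T_1+W_r)\le\frac{T_1+W_r}2.$$

It follows that $W_r\le uT_1$ for all $r$. By (3), each level makes fewer than $V$ updates. Finally, $W_{R+1}\le T_1+2^{-R}uT_1\le2T_1$, and each present retired set contributes at least $1$ to this sum. ∎

**Lemma 5 (Validity).** *Every answer is $(1/\lambda,4B)$-valid.*

*Proof.* Different marked sets delete disjoint families of monomials. By (T1), each present marked set deletes present weight at least $1$. If smoothing answers $1$, at least $B$ marked sets are present. Then $f(D)\ge1$, and the answer is valid.

Otherwise, by (2), deleting at most $L'$ tuples leaves at most $2B$ present marked sets. So some set $Z_0$ of at most $L'+2B$ tuples meets every present marked set. By Lemma 4, some set $Z_1$ of at most $2T_1$ tuples meets every present term dropped after level $R$.

Let $g_r$ be the polynomial held by level $r$ when it returns, and put $G=w_0+\sum_rg_r(D)$. Then $G\le Bf(D)$. By Lemma 3, the answer lies between $\min\{G/B,1\}-6Rb/B$ and $\min\{G/B,1\}$. Here $6Rb/B\le1/\lambda$, because $R\le2\lambda$.

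If $G\ge B$, validity follows. If $G<B$, the $g_r$ contain fewer than $B$ present monomials whose coefficient was lowered to $1$. Choose one tuple from each to form $Z_2$. Then $Z=Z_0\cup Z_1\cup Z_2$ satisfies $Bf(D\setminus Z)\le G$ and $|Z|\le4B$. ∎

Since $4B\le\lambda^4\kappa^{2m+2}$, we may take $c_m=4+20(m+1)(1+c_{m-1})$.

**Privacy loss.** Let $D\triangle D'=\{t\}$. For the $i$th outer coin, let $p_i$ be its heads probability on $D$ and $\chi_i$ its heads indicator. Let $d_i=\min\{\partial_tg(D),\Lambda\}$ for the current $g$. In a good run, $d_i=\partial_tg(D)$ by Lemma 1.

In a good run, (P1) shows that replacing $D$ by $D'$ shifts the argument of $\varphi$ by some $v$ with $|v|=\eta d_i\le1$. The likelihood ratio is $1+p_i(e^v-1)$ for tails, and $e^{-v}$ times this for heads. So the coin's loss is at most $\eta d_i(\chi_i+2p_i)$.

Every head adds $g$ to a ledger. In a good run, Lemma 2 with $A=\{t\}$ therefore gives
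$$\sum_id_i\chi_i\le RJT_1.$$

It remains to bound $\sum_id_ip_i$. For $x\in[0,1]$ we have $1-e^{-x}\ge x/2$. So in any run, good or not,
$$\mathbb E[e^{-d_i\chi_i/\Lambda}\mid\text{history}]\le e^{-d_ip_i/(2\Lambda)}.$$
Thus $\exp\big(\sum_id_i(p_i/2-\chi_i)/\Lambda\big)$ is a nonnegative supermartingale. By Markov's inequality, except with probability $e^{-\lambda^2}$,
$$\sum_id_ip_i\le2\sum_id_i\chi_i+2\Lambda\lambda^2.$$
When this holds in a good run, the outer loss is at most $\eta(5RJT_1+4\Lambda\lambda^2)\le11/\lambda^3$.

Except with probability $e^{-\lambda'}$, the inner answers are valid and the inner loss is at most $1/\lambda'$. The two losses sum to at most $1/\lambda$. The total failure probability is at most
$$e^{-\lambda'}+e^{\lambda^2-\kappa}+e^{-\lambda^2}\le e^{-\lambda}.\qquad∎$$

### A.2 Corollary 1

Ask $f/\theta$ for $\theta=1,2,4,\dots$, up to the first power of two that is at least $u^m$. Call the answers $a_\theta$, and let $\tilde f=\lceil\max\{0,\max_\theta\theta a_\theta\}\rceil$. Since $f(D)$ is an integer, (2) gives $\tilde f\le f(D)$.

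Let $v=\min_{|Z|\le L}f(D\setminus Z)$, which is also an integer. If $v=0$ we are done. Otherwise, take $\theta\in[v,2v)$. Then $\theta a_\theta\ge v-\theta/\lambda\ge(1-2/\lambda)v$. ∎

### A.3 Theorem 2

Our choice of $\lambda$ allows all the required queries. It also ensures $1/\lambda\le\varepsilon/2$ and $2e^{-\lambda}\le\delta$.

**The scales.** Suppose all protocol answers are valid. We claim that every context satisfies
$$\max_{t\in H_c(D)}\partial_tq(D)\ \le\ \sigma_c\ \le\ 8L^{m-1}\mu_c(D). \tag{4}$$

Let $H=H_c(D)$, and let $M$ be the maximum of $s(A)$ in step (3). Every $A$ in that maximum has $A\setminus H\subseteq D$. By (P3),
$$s(A)\le\partial_Aq(D)\le\partial_{A\cap H}q(D)\le\mu_c(D).$$
This gives the right inequality.

For the same sets $A$, Corollary 1 and (P2) give
$$\partial_Aq(D)\le2M+L\max_{z\in D\setminus A}\partial_{A\cup\{z\}}q(D).$$
Each $A\cup\{z\}$ is again such a set, unless it has more than $m$ elements, in which case its derivative is zero. Starting from $A=\{t\}$ gives
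$$\partial_tq(D)\le2M(1+L+\dots+L^{m-1})\le4L^{m-1}M\le\sigma_c.$$

**Width and honesty.** By (4), the width $8\lambda\sigma_c/\varepsilon$ is at most $32\lambda^2L^{m-1}\mu_c(D)$. Conditionally on any synopsis, an interval misses $q(D)$ with probability at most $e^{-\lambda}$, by the Laplace tail bound.

**Collusion.** Let $D\triangle D'=\{t\}$ with $D\sim_cD'$ for all $c\in S$. Then $t\in H_c(D)$ for all $c\in S$.

Fix a transcript whose answers are valid for $D$ and whose loss is at most $\varepsilon/2$. For $c\in S$, the scale $\sigma_c$ depends only on the transcript and the view, so it is the same under $D$ and $D'$. By (4) and (P1), it is at least $\Delta=|q(D)-q(D')|$.

If $\Delta=0$, the coalition's conditional output distributions are identical. Otherwise, its output is a fixed function of the values $q+\xi_i$ with $2^i\ge\Delta$. Their joint log-likelihood ratio is at most
$$\sum_{i:\,2^i\ge\Delta}\frac{\varepsilon\Delta}{4\cdot2^i}\le\frac\varepsilon2.$$
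The remaining transcripts have probability at most $\delta$ under $D$. Summing over transcripts proves (1), even when the transcript is included in the output. ∎

### A.4 Proposition 1

The claim is trivial if $\mu_c(D)=0$. Otherwise, let $A$ attain $\mu_c(D)$, so $1\le|A|\le m$. Then
$$\partial_Aq(D)=\sum_{E\subseteq A}(-1)^{|A\setminus E|}\,q((D\setminus A)\cup E).$$
The signs sum to zero. Hence some $D^*=(D\setminus A)\cup E$ has $|q(D^*)-q(D)|\ge2^{-m}\mu_c(D)$.

Since $c$ is row-level, $D^*$ is reached from $D$ by at most $m$ contextual edits. On $D^*$, the interval misses $q(D^*)$ with probability at most $\delta$. Applying (1) along these edits shows that on $D$, it misses $q(D^*)$ with probability at most $2e^m\delta$. It misses $q(D)$ with probability at most $\delta$. Otherwise it contains both values. ∎

For a single edit, the same argument gives
$$D\sim_cD'\ \Longrightarrow\ \Pr_D\big[|I_c|<|q(D)-q(D')|\big]\le5\delta. \tag{5}$$

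### A.5 Theorem 3

Take $\lambda=C_m(1/\varepsilon+1/\zeta+\ln(Ku/\delta))$, with $C_m$ large enough that $\beta=2/\lambda\le\zeta/5$. Put $L=\lambda^{c_m}$ and $\rho=\beta/(2L)$. The synopsis is the transcript of one run of the protocol. Assume all its answers are valid.

For each count $q$, first estimate all its derivatives, so that each context can compute a scale $\sigma_c$ satisfying (4).

Next, for each power of two $1\le\tau\le u^m$, start with $f=q$ and put $\theta_j=\tau\rho^j$. Visit all sets $C$ in order of decreasing size, from $m$ to $0$, and obtain an estimate $a_C$ of $\partial_Cf$. If $a_C\ge\theta_{|C|}$ or $C=\emptyset$, *record* $C$ and delete from $f$ the monomials containing it. Publish
$$Q_\tau=\sum_{C\text{ recorded}}a_Cx_C.$$

We claim that after the sets of size $j$ are visited, $\partial_Cf(D)\le2\theta_j$ for all of them. Assume this for size $j+1$; it is trivial for $m+1$. When a set $C$ of size $j$ is visited, Corollary 1 and (P2) give
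$$a_C\le\partial_Cf(D)\le(1+2\beta)a_C+2L\theta_{j+1}=(1+2\beta)a_C+\beta\theta_j.$$
If $C$ is not recorded, this is at most $2\theta_j$. If it is recorded, the derivative becomes zero. This proves the claim.

The recorded sets partition the monomials of $q$. Summing the last display over the present recorded sets gives
$$Q_\tau(D)\le q(D)\le(1+3\beta)\,Q_\tau(D)+\beta\tau.$$

Context $c$ computes $y=\max_\tau Q_\tau(D\setminus H_c(D))$ and outputs
$$\big[\,y,\ (1+5\beta)(y+2\rho^{-m}\sigma_c)\,\big].$$
We have $0\le y\le q(D)$, which settles the case $q(D)=0$.

Otherwise, take $\tau\in(q(D)/2,q(D)]$. At most $2\rho^{-m}$ nonempty recorded sets are present, since each has $a_C\ge\tau\rho^m$. If such a set contains a hidden tuple $t$, then (P3) and (4) give $a_C\le\partial_tq(D)\le\sigma_c$. Therefore
$$(1-\beta)\,q(D)\le(1+3\beta)(y+2\rho^{-m}\sigma_c).$$
Since $\beta\le1/5$, the interval contains $q(D)$. Its width is at most $5\beta q(D)+4\rho^{-m}\sigma_c$, and (4) completes the proof. ∎

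### A.6 Theorem 4

**(a)** Count the join $\mathsf R(x),\mathsf S_1(x,y_1),\dots,\mathsf S_{m-1}(x,y_{m-1})$, with $x\in\{0,1\}^k$ and $y_i\in[k]$. Then $u\ge2^k$ and $\log u=\Theta_m(k)$. Context $c\in[k]$ sees exactly the rows $\mathsf R(x)$ with $x_c=0$.

Let $n=\lfloor k/(4m)\rfloor$. For $w\in\{0,1\}^k$, let $D_w=\{\mathsf S_i(w,y):i<m,\ y\le n\}$. Suppose $\alpha<n^{m-1}$.

- If $w_c=0$, a hidden set with nonzero derivative must contain some $\mathsf R(x)$ with $x\ne w$. It must then contain a whole join result, so $\mu_c(D_w)\le1$. Thus $|I_c|<n^{m-1}$ except with probability $\delta$.
- If $w_c=1$, inserting $\mathsf R(w)$ is a contextual edit that changes the count by $n^{m-1}$. By (5), $|I_c|\ge n^{m-1}$ except with probability $5\delta$.

For large $k$, the full coalition therefore decodes $w$ from the widths with probability at least $1/2$.

The database $D_w$ is within $k/4$ edits of $\emptyset$, and all these edits are hidden from every context. By (1), on the empty database the decoder outputs $w$ with probability at least $e^{-k/4}/2-\delta$. Summing over $w$ gives $1\ge2^ke^{-k/4}/2-1$, which is false for large $k$. Hence $\alpha\ge n^{m-1}$.

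**(b)** Let $n$ be a power of two. Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix with $h_1$ all ones, and let $F_i=\{y:h_i(y)=1\}$. Use the $k=n(n+1)$ contexts $c=(i,o)$, with $i\in[n]$ and $0\le o\le n$.

Count the join $\mathsf R(c,s),\mathsf S(c,s,y),\mathsf T(y)$, with $y\in[2n]$. The table $\mathsf R$ has one row per $c$, with a cell $s_c\in\{0,1\}$. Context $c$ sees everything except its own cell $s_c$ and the set $Y=\mathsf T\cap[n]$.

For $Y\subseteq[n]$, define $D_Y$ as follows:

- every cell $s_c$ is $0$;
- $\mathsf T=Y\cup\{n+1,\dots,2n\}$;
- for $c=(i,o)$, $\mathsf S$ contains $(c,0,y)$ for $n<y\le n+o$, and $(c,1,y)$ for $y\in F_i$.

The count on $D_Y$ is a constant $q_0$. Changing $s_c$ adds $\Delta_c=|Y\cap F_i|-o$ to it. Let $\mathcal E=\{(D_Y,c):\Delta_c=0\}$.

*One context.* All the $D_Y$ have the same view. On that view, return the interval $q_0\pm(|\Delta_c+\xi|+\ln(1/\delta))$, with $\xi\sim\mathrm{Lap}(1)$. On other views, return $\mathbb R$. This is $(1,0)$-CDP, because $\Delta_c$ ignores $s_c$ and has sensitivity $1$ in $Y$. With probability $1-\delta$ we have $|\xi|\le\ln(1/\delta)$. This gives honesty and the stated width.

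*All contexts.* Suppose the mechanism excluded by the theorem exists, and put $\omega=k^{1/4}/100\le\sqrt n/60$. By assumption, (5) and a union bound, the following holds with probability at least $1-5k\delta\ge0.95$. Every context with $\Delta_c=0$ has width below $\omega$, and no context with $|\Delta_c|\ge\omega$ does.

For each $i$, the coalition picks any $o$ whose interval has width below $\omega$. This gives $|Y\cap F_i|$ within $\omega$. It therefore gives
$$\langle h_i,\mathbf 1_Y\rangle=2|Y\cap F_i|-|Y\cap F_1|$$
within $3\omega$. Inverting the Hadamard matrix estimates $\mathbf 1_Y$ with squared Euclidean error at most $9\omega^2$. After rounding, at most $36\omega^2\le n/100$ bits are wrong.

For uniform $Y$, the coalition thus guesses an average bit correctly with probability above $0.9$. But every bit of $Y$ is hidden from all contexts. So (1) bounds this probability by $(e+\delta)/(1+e)<0.74$, a contradiction. ∎
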